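# Privacy of the Interpolated MVU Mechanism Through a Pointwise Convexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning, client updates must be both differentially private and short. The interpolated MVU (I-MVU) mechanism of Guo, Chaudhuri, Stock and Rabbat meets both requirements. Their main theorem gives it the Rényi privacy guarantee of Gaussian noise with variance $1/M$, where $M$ is its largest Fisher information. The proofs known to us evaluate the Rényi divergence in closed form and then expand it to second order. This paper proves the theorem at full strength without either step. The proof uses only the convexity of one function of one variable and the fact that probabilities sum to one.

## 1. Introduction

Federated learning trains a model from updates computed on client devices. These updates can reveal the data behind them and are expensive to transmit, so they should be randomized and compressed together. The resulting mechanisms are discrete and need their own privacy proofs, which should be easy to audit.

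Chaudhuri et al. (2022) designed such a mechanism numerically on a finite grid of inputs. Guo et al. (2023) extended it to real inputs by interpolating log-probabilities, obtaining the *interpolated MVU* (I-MVU) mechanism. Their main privacy result, Theorem 2 in their paper and in this one, says that I-MVU with two grid points is $(\alpha,\alpha MC^2/2)$-Rényi differentially private at $L_2$ sensitivity $C$.

Their proof computes much more than this statement needs. It expresses the Fisher information through a covariance matrix, imports a formula for the Rényi divergence, differentiates that formula twice, applies Taylor's theorem, and then passes from scalars to vectors. An earlier argument of Wang et al. (2019) gives a shorter route, but it also starts from the formula for the divergence.

In this work, we bound each term of the sum defining the Rényi divergence by a constant times the probability of the same output *at a third input*. These probabilities add up to one, so no sum is left to evaluate. The only property of the interpolation that we use is that its log-odds are affine in the input. For completeness, we also prove the companion $L_1$ guarantee of Guo et al.

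## 2. Background

### 2.1 Differential Privacy

For positive distributions $P,Q$ on a finite set and $\alpha>1$, let

$$
D_\alpha(P\,\|\,Q)=\frac1{\alpha-1}\log\sum_o P(o)^\alpha Q(o)^{1-\alpha},
\qquad
D_\infty(P\,\|\,Q)=\max_o\log\frac{P(o)}{Q(o)}.
$$

**Definition 1** (Dwork et al., 2006; Mironov, 2017). A mechanism with output law $P_{\mathbf x}$ on input $\mathbf x$ is *$(\alpha,\epsilon)$-RDP* if $D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})\le\epsilon$ for every ordered pair of neighboring inputs. It is *$\epsilon$-DP* if the same holds for $D_\infty$.

### 2.2 Interpolated MVU Mechanism

**Scalar I-MVU.** Let $\Delta=1/(B_{\rm in}-1)$, and take grid points $s_i=(i-1)\Delta$ for $1\le i\le B_{\rm in}$. The numerical design assigns to $s_i$ a positive probability vector $\mathbf p_i$ on $\{1,\dots,B_{\rm out}\}$. Put $\boldsymbol\eta_i=\log\mathbf p_i$ and $\boldsymbol\theta_i=(\boldsymbol\eta_{i+1}-\boldsymbol\eta_i)/\Delta$. The design is *$\epsilon$ $L_1$-metric-DP* if $|\eta_{i,j}-\eta_{i',j}|\le\epsilon|s_i-s_{i'}|$ for all $i,i',j$.

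On input $x\in[s_i,s_{i+1}]$, the mechanism draws the index $j$ with probability

$$
q_j(x)=\frac{e^{\eta_j(x)}}{\sum_m e^{\eta_m(x)}},
\qquad
\boldsymbol\eta(x)=\boldsymbol\eta_i+(x-s_i)\boldsymbol\theta_i. \tag{1}
$$

When $B_{\rm in}=2$ there is a single affine piece, and (1) defines the mechanism for every $x\in\mathbb R$. We write $\ell_j=\log q_j$.

**Vector I-MVU.** The coordinates of $\mathbf x=(x_1,\dots,x_d)$ are randomized independently. The law of the message $\mathbf j=(j_1,\dots,j_d)$ is therefore given by

$$
\log P_{\mathbf x}(\mathbf j)=\sum_{k=1}^d\ell_{j_k}(x_k). \tag{2}
$$

The server decodes each index $j$ to a fixed real number $a_j$. We bound the leakage of the message itself. This also covers the decoded vector, since applying a fixed map cannot increase $D_\alpha$ for $1<\alpha\le\infty$ (van Erven and Harremoës, 2014).

## 3. Pointwise Likelihood Bounds

**Motivation.** If $\varphi_{\mathbf x}$ is the density of $\mathcal N(\mathbf x,M^{-1}I)$ and $\mathbf v=\mathbf x-\mathbf x'$, then completing the square gives

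$$
\varphi_{\mathbf x}^{\alpha}\,\varphi_{\mathbf x'}^{1-\alpha}
=e^{\alpha(\alpha-1)M\|\mathbf v\|_2^2/2}\,\varphi_{\mathbf x'+\alpha\mathbf v}.
$$

Integrating this identity is the usual privacy proof for Gaussian noise (Bun and Steinke, 2016; Mironov, 2017). Only the inequality "$\le$" is needed, and it holds whenever the log-likelihood is no more concave than the Gaussian one.

### 3.1 Privacy Analysis

We control the log-likelihood of one output at a time. Its first derivative gives pure DP (Theorem 1), and its second derivative gives RDP (Theorem 2). The two analyses are independent, and Appendix A contains both in full.

**$L_1$-bounded vector analysis.** The constant used by Guo et al. is

$$
\epsilon'=\max_i\ \max_{\xi\in[s_i,s_{i+1}]}\Big|\sum_m q_m(\xi)\,\theta_{i,m}\Big|.
$$

The next two statements are their estimate in differential form, and we claim no new idea for them.

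**Lemma 1.** *For an $\epsilon$ $L_1$-metric-DP design, every $\ell_j$ is $(\epsilon+\epsilon')$-Lipschitz on $[0,1]$.*

**Theorem 1.** *For an $\epsilon$ $L_1$-metric-DP design and $\mathbf x,\mathbf x'\in[0,1]^d$ with $\|\mathbf x-\mathbf x'\|_1\le C$, we have $D_\infty(P_{\mathbf x}\|P_{\mathbf x'})\le(\epsilon+\epsilon')C$.*

Guo et al. write $\mathbb R^d$ in this theorem, but their scalar lemma assumes inputs in $[0,1]$, and that restriction is needed. For $\mathbf p_1=(\frac23,\frac13)$ and $\mathbf p_2=(\frac13,\frac23)$, we have $\epsilon=\log2$ and $\epsilon'=\frac13\log2$, whereas $q_1(1)/q_1(2)=3>2^{4/3}$.

**$L_2$-bounded vector analysis.** Now let $B_{\rm in}=2$, with no restriction on the inputs. By (1), each $\ell_j$ is smooth and Lipschitz on $\mathbb R$, so the following quantities are finite.

**Definition 2.** The *Fisher information* of the scalar mechanism and its supremum are

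$$
\mathcal I(x)=\sum_j q_j(x)\,\ell_j'(x)^2,
\qquad
M=\sup_{x\in\mathbb R}\mathcal I(x).
$$

Fisher information is in general an average, over outputs, of the curvature of the log-likelihood. For I-MVU, every output has the same curvature.

**Lemma 2.** *If $B_{\rm in}=2$, then $\ell_j''(x)=-\mathcal I(x)\ge -M$ for all $j$ and all $x\in\mathbb R$.*

**Theorem 2** (main theorem). *If $B_{\rm in}=2$, then for all $\alpha>1$ and all $\mathbf x,\mathbf x'\in\mathbb R^d$ with $\|\mathbf x-\mathbf x'\|_2\le C$,*

$$
D_\alpha(P_{\mathbf x}\,\|\,P_{\mathbf x'})\le\alpha MC^2/2.
$$

*That is, I-MVU is $(\alpha,\alpha MC^2/2)$-RDP at $L_2$ sensitivity $C$.*

**Proof sketch.** Fix a message $\mathbf j$ and put $\mathbf v=\mathbf x-\mathbf x'$. By Lemma 2, adding $MC^2t(t-1)/2$ to $\log P_{\mathbf x'+t\mathbf v}(\mathbf j)$ makes it convex in $t$. Comparing the values at $t=0,1,\alpha$ gives

$$
P_{\mathbf x}(\mathbf j)^\alpha P_{\mathbf x'}(\mathbf j)^{1-\alpha}
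\le e^{\alpha(\alpha-1)MC^2/2}\,P_{\mathbf x'+\alpha\mathbf v}(\mathbf j). \tag{3}
$$

Summing over $\mathbf j$ proves the theorem.

### 3.2 Extensions

**Beyond exponential families.** The proof of Theorem 2 uses only the bound $\ell_j''\ge-M$ from Lemma 2. It therefore applies unchanged to any coordinate-wise mechanism with finitely many outputs whose log-probabilities are twice differentiable and satisfy this bound on $\mathbb R$ for some $M\ge0$. Such a mechanism need not be an exponential family or have a closed-form divergence.

## 4. Related Work

**Rényi bounds for exponential families.** The earlier arguments known to us rest on a closed form for the divergence (Nielsen and Nock, 2011). With $\Psi(\mathbf x)=\sum_k\log\sum_m e^{\eta_m(x_k)}$, it reads

$$
(\alpha-1)D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})
=\Psi(\mathbf x'+\alpha\mathbf v)-\alpha\Psi(\mathbf x)+(\alpha-1)\Psi(\mathbf x'). \tag{4}
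$$

Geumlek et al. (2017) bound this expression by a Taylor expansion and a Hessian estimate. Guo et al. (2023) differentiate its scalar version twice. Wirth et al. (2026, Proposition 4.9) rewrite it, for continuous families, as a weighted integral of Fisher information.

The shortest earlier route we know is that of Wang et al. (2019, Appendix I, Proposition 38), who treat exponential families with a smooth log-partition function. Their work predates I-MVU, but the method yields Theorem 2 in four steps:

1. Derive (4).
2. Identify the Hessian of $\Psi$ with the Fisher information matrix, and conclude that $\Psi$ is $M$-smooth.
3. Bound $\Psi(\mathbf x'+\alpha\mathbf v)$ and $\Psi(\mathbf x')$ by second-order expansions around $\mathbf x$.
4. Substitute both bounds into (4), cancel the gradient terms and collect the quadratic terms.

Our proof omits step 1. It replaces step 2 by differentiating $\sum_jq_j=1$, so that no derivative of (1) is ever calculated. It replaces steps 3 and 4 by one instance of the definition of convexity. For I-MVU, the ratio of the two sides of (3) does not depend on $\mathbf j$, and evaluating it would recover (4), but the proof has no need to do so.

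**Sources of the ingredients.** Lemma 2 is the textbook equality of observed and expected information in a natural exponential family, obtained here from the identity of Bartlett (1953). Adding a quadratic to make a function convex is also standard. The device of bounding an integrand by a shifted density, which integrates to one, appears in Negrea's (2022) proof that a Lipschitz score is sub-Gaussian. Altschuler and Chewi (2024) reproduce that argument and relate curvature upper bounds to Rényi divergence under translations. Our contribution is to combine these familiar tools into the direct proof through (3).

## 5. Conclusion

We proved the Rényi privacy guarantee of I-MVU from a single pointwise inequality. The proof keeps the original constant and covers every order, dimension and pair of real inputs. It needs no divergence formula, Taylor expansion, matrix computation or composition theorem.

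**Limitations.**

1. The bound itself is not new. The argument of Wang et al. is already short, so the saving over it is smaller than the saving over the proof of Guo et al.
2. As in the original theorem, we assume $B_{\rm in}=2$. On finer grids $\ell_j$ can have concave corners, which no added quadratic removes.
3. We do not address the numerical computation of $M$.

## A. Proofs

**Lemma 1.** *For an $\epsilon$ $L_1$-metric-DP design, every $\ell_j$ is $(\epsilon+\epsilon')$-Lipschitz on $[0,1]$.*

*Proof.* The function $\ell_j$ is continuous on $[0,1]$. On each interval $(s_i,s_{i+1})$, its derivative is $\theta_{i,j}-\sum_m q_m(x)\theta_{i,m}$. In absolute value, the first term is at most $\epsilon$ by metric-DP, and the second is at most $\epsilon'$ by definition. ∎

**Theorem 1.** *For an $\epsilon$ $L_1$-metric-DP design and $\mathbf x,\mathbf x'\in[0,1]^d$ with $\|\mathbf x-\mathbf x'\|_1\le C$, we have $D_\infty(P_{\mathbf x}\|P_{\mathbf x'})\le(\epsilon+\epsilon')C$.*

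*Proof.* By (2) and Lemma 1, every $\mathbf j$ satisfies $\log P_{\mathbf x}(\mathbf j)-\log P_{\mathbf x'}(\mathbf j)\le(\epsilon+\epsilon')\sum_k|x_k-x_k'|\le(\epsilon+\epsilon')C$. ∎

The next two proofs are the entire argument for the main theorem.

**Lemma 2.** *If $B_{\rm in}=2$, then $\ell_j''(x)=-\mathcal I(x)\ge -M$ for all $j$ and all $x\in\mathbb R$.*

*Proof.* By (1), each difference $\ell_m-\ell_j$ is affine, so $\ell_m''=\ell_j''$. Differentiating $\sum_m e^{\ell_m}=1$ twice gives

$$
0=\sum_m q_m\big(\ell_m''+(\ell_m')^2\big)=\ell_j''+\mathcal I. \qquad ∎
$$

**Theorem 2.** *If $B_{\rm in}=2$, then $D_\alpha(P_{\mathbf x}\|P_{\mathbf x'})\le\alpha MC^2/2$ for all $\alpha>1$ and all $\mathbf x,\mathbf x'\in\mathbb R^d$ with $\|\mathbf x-\mathbf x'\|_2\le C$.*

*Proof.* Fix a message $\mathbf j$, put $\mathbf v=\mathbf x-\mathbf x'$, and define

$$
g(t)=\log P_{\mathbf x'+t\mathbf v}(\mathbf j)+\tfrac12MC^2\,t(t-1),\qquad t\in\mathbb R.
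$$

By (2) and Lemma 2,

$$
g''(t)=\sum_k v_k^2\,\ell_{j_k}''(x_k'+tv_k)+MC^2\ \ge\ M\big(C^2-\|\mathbf v\|_2^2\big)\ \ge\ 0.
$$

Thus $g$ is convex. Since $1=\frac1\alpha\cdot\alpha+(1-\frac1\alpha)\cdot0$, we have $\alpha g(1)+(1-\alpha)g(0)\le g(\alpha)$. The quadratic term vanishes at $0$ and $1$, so exponentiating gives

$$
P_{\mathbf x}(\mathbf j)^\alpha P_{\mathbf x'}(\mathbf j)^{1-\alpha}
\le e^{\alpha(\alpha-1)MC^2/2}\,P_{\mathbf x'+\alpha\mathbf v}(\mathbf j).
$$

Sum over $\mathbf j$, using $\sum_{\mathbf j}P_{\mathbf x'+\alpha\mathbf v}(\mathbf j)=1$. Taking logarithms and dividing by $\alpha-1$ gives the claim. ∎
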